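# Worst-Case Bounds for Load-Aware Tour Partitioning in Generalized Vehicle Routing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Seth, Klabjan and Ferreira introduced a vehicle routing model with customer groups, load-dependent reloading costs and moving depots. Even for singleton groups and an optimal starting tour, their guarantees for tour partitioning grow linearly with the number of vehicle loads. We remove this growth under the same metric assumptions. An $\alpha$-approximation for the metric generalized traveling salesman problem yields ratio $(3-2/q)\alpha$ for full loads of size $q$, and $5\alpha$ for partial loads. For singleton groups we obtain, in deterministic polynomial time, ratio $7/2$ for full loads and a large absolute constant for partial loads. Waiting costs of at most $\Delta\ge1$ times the distance increase the partial-load ratios by a factor $O(\sqrt\Delta)$. The method also gives a constant ratio for multi-depot routing with mixed vehicle capacities and fixed costs, assuming unit demands, unlimited fleets and a common travel metric.

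**Keywords:** vehicle routing, tour partitioning, worst-case analysis, primal-dual algorithms, heterogeneous fleets

## 1 Introduction

In many routing applications the cost of reloading depends on where the vehicle is and on how much it takes on board. The head of a circuit board placement machine, for example, visits a feeder for every component it collects, and each placement can be made by any of several spindles. A distributor faces a similar choice when different depots offer trucks of different sizes.

Seth, Klabjan and Ferreira [18] describe such problems by a network whose edges have a direct cost and one indirect cost for every load size. Its nodes are divided into groups, and one node per group must be visited. Their heuristics solve the generalized traveling salesman problem (GTSP) for the direct costs and then cut the tour into loads. With $n$ customers and capacity $q$, the resulting guarantees are of order $n/q$ even when all groups are singletons.

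A better analysis alone cannot make these guarantees constant. We show that their partial-load heuristic can be off by a factor $\sqrt q/3$ with a single depot. The remedy is to let the reloading costs shape the tour before it is cut.

### 1.1 Contributions and Outline

The table compares our ratios with those of [18]. Here $\alpha$ is the ratio of the metric GTSP subroutine, so $\alpha=1$ corresponds to the optimal tours used in [18]. Waiting costs are at most $\Delta\ge1$ times the direct costs, and $\Gamma=\min\{\Delta,\,2+2\sqrt\Delta\}$.

| Case | [18]: singleton groups, optimal tour, $q$ divides $n$ | Here: arbitrary groups | Here: singleton groups, polynomial time |
|---|---|---|---|
| Full load | $1+(n-1)/q$ | $(3-2/q)\alpha$ | $7/2$ |
| Partial load | $1+(n-1)/q$ | $5\alpha$ | $27000$ |
| Partial load with waiting | $\Delta+(n-\Delta)/q$ | $5\alpha\Gamma$ | $27000\,\Gamma$ |

The factor $3-2/q$ is tight for our full-load heuristic. The first two cases contain the GTSP, so their approximability equals that of the GTSP up to factors 3 and 5.

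Our main result is the polynomial-time constant for partial loads and singleton groups, which we have not tried to optimize. It does not follow from the bound $5\alpha$, because that reduction creates groups and the GTSP is hard to approximate. The proof adds to the tour lower bound a second one of facility location type, and shows that together they determine the optimum up to a constant factor. Reloading costs need not be concave or subadditive in the load. For groups of at most $m$ nodes the method gives ratio $O(m)$.

Section 2 states the model. Section 3 analyzes the three cases and then treats mixed fleets, and Section 4 concludes.

### 1.2 Literature Review

Tour partitioning was analyzed by Haimovich and Rinnooy Kan [11] and by Altinkemer and Gavish [1]. Beasley [2] cuts a given tour optimally by a shortest path computation. Blauth, Traub and Vygen [3] improved the classical single-depot ratio.

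For multiple depots, constant ratios are due to Li and Simchi-Levi [16], with recent improvements by Friggstad and Mömke [8] and by Zhao and Xiao [19]. Zhao and Xiao [20] also obtain a constant for limited fleets. Harks, König and Matuschke [13] treat depot opening costs and a group version. All these results have one vehicle capacity and no load-dependent reloading charge. We do not improve their constants on those special cases.

The multi-depot fleet size and mix problem has been studied through integer programming formulations [15]. We know of no earlier constant ratio for it with arbitrarily many depots and depot-dependent vehicle types, nor for the partial-load model of [18].

Several of our tools are borrowed. Combining a facility location bound with a connectivity bound follows Ravi and Sinha [17]. Our dual ascent is that of Jain and Vazirani [14], and we prune largest balls first as do Charikar and Panigrahy [5]. Random radii are used in the manner of Călinescu, Karloff and Rabani [4], and counting components over growing distances comes from the moat analysis of Goemans and Williamson [10]. Choosing group representatives from a linear program appears in [13]. A reduction to instances equipped with a connecting tree, similar in spirit to Section 3.5, appears in [20]. The main new step is Lemma 5, which bounds the total length of separate forests for all price scales without losing a factor for the number of scales.

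## 2 Problem Statement

### 2.1 The Network Model

A set $X$ of $n$ nodes is partitioned into groups $G_1,\dots,G_K$ of size at most $m$, where $K\ge2$. The capacity is $q\le K$. The direct costs $d$ form a metric, with zero distances allowed. For $1\le h\le q$, the symmetric indirect cost $r^h_{ij}$ is the cost of going from $i$ to $j$ while collecting $h$ items. As in [18],

$$d_{ij}\le r^h_{ij},\qquad r^h_{ij}\le r^h_{ik}+d_{kj},\qquad r^g_{ij}\le r^h_{ij}\quad(g\le h).\tag{1}$$

The notational convention $r_{ii}=0$ of [18] would force $r=d$ if it were substituted into (1), so we do not adopt it. When indirect costs are given only for distinct nodes, we put $r^h_{ii}=\min_{k\ne i}(r^h_{ik}+d_{ki})$. Then (1) holds for all $i,j,k$. Indeed, the middle inequality with $j=i$ holds by definition, and with $k=i\ne j$ it follows from $r^h_{ij}\le r^h_{il}+d_{lj}\le r^h_{il}+d_{li}+d_{ij}$ for all $l\neq i$.

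Define $\rho_h(v)=r^h_{vv}/2$. In the standard problem this is the distance from $v$ to the nearest depot. It is nondecreasing in $h$. By (1), $|r^h_{uv}-2\rho_h(v)|\le d_{uv}\le r^h_{uv}$, and hence

$$|\rho_h(u)-\rho_h(v)|\le d_{uv},\qquad \rho_h(v)\le r^h_{uv}\le d_{uv}+2\min\{\rho_h(u),\rho_h(v)\}.\tag{2}$$

### 2.2 Variants of the Problem

A *tour* is a cyclic sequence containing one node of each group. A *solution* $R$ is an oriented tour cut into *segments* of at most $q$ consecutive nodes.

Let a segment $P$ have $h$ nodes, first node $a$ and last node $b$, and let $u$ precede $a$ on the tour. Write $r(P)=r^h_{ua}$ and let $d(P)$ be the direct length of $P$. Put $C(P)=r(P)+d(P)$ and $C(R)=\sum_PC(P)$.

- In the *full-load case*, $q$ divides $K$, all segments have $q$ nodes, and we minimize $C$.
- In the *partial-load case*, we minimize $C$ over all solutions.
- In the *case with waiting cost*, we minimize $C^w(R)=\sum_P\big(r(P)+\max\{d(P),s_{ab}\}\big)$. We assume $0\le s_{ij}\le\Delta d_{ij}$ with $\Delta\ge1$, which is inequality (11) of [18] with $k=i$.

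## 3 Analysis of the Tour Partitioning Heuristics

Let $R^*$ be an optimal solution, $T^*$ its tour, and $R^H$ the heuristic solution. By (1), $d(T^*)\le C(R^*)$. By (2), a segment $P$ with $h$ nodes and first node $a$ satisfies

$$\rho_h(v)\le\rho_h(a)+d_{av}\le C(P)\qquad(v\in P).\tag{3}$$

Conversely, suppose a tour $T$ is cut into segments $P$ with first nodes $a_P$ and $|P|\le h_P\le q$. By (2), the resulting solution has

$$C(R)\le d(T)+2\sum_P\rho_{h_P}(a_P).\tag{4}$$

The cheapest way of cutting a given tour, over both orientations and all starting nodes, can be found in polynomial time by shortest paths [2].

### 3.1 The Generalized Full-load Case

Write $r=r^q$ and $\rho=\rho_q$. For distinct nodes let

$$\hat d_{uv}=(1-1/q)\,d_{uv}+r_{uv}/q.$$

This is a metric, since (1) gives the triangle inequality for $r$.

#### Description of the Heuristic

1. Compute an $\alpha$-approximate GTSP tour $T$ for $\hat d$.
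2. Return the best of the $q$ ways to cut $T$ into full segments.

#### 3.1.1 Approximation Ratio

**Theorem A.1** $\ \hat d(T^*)\le(3-2/q)\,C(R^*)$.

**Proof:** Let $D=\sum d(P)$ and $I=\sum r(P)$, summed over the segments of $R^*$. Let $P$ run from $a$ to $b$, and let $P'$ be the next segment. By (2), each of the $q-1$ edges $uv$ inside $P$ has

$$r_{uv}\le d_{uv}+\rho(u)+\rho(v)\le d(P)+\rho(a)+\rho(b)\le d(P)+r(P)+r(P').$$

The edges inside segments therefore contribute at most $(1-1/q)D+(1-1/q)(D+2I)$ to $\hat d(T^*)$. The remaining edges contribute at most $I$. The sum is at most $(3-2/q)(D+I)$. $\square$

**Theorem B.1** (see [18]) For every tour $T$, Step 2 gives $C(R^H)\le\hat d(T)$.

**Proof:** Each edge is indirect in exactly one of the $q$ solutions, so their average cost is $\hat d(T)$. $\square$

**Theorem C.1** The heuristic has ratio at most $(3-2/q)\alpha$. For singleton groups, applying Step 2 to an $\alpha$-approximate tour for $d$ gives ratio at most $\alpha+2$. This is $7/2$ with Christofides' algorithm [6].

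**Proof:** The first claim combines the two preceding theorems. For the second, (2) gives $\hat d(T)\le d(T)+\frac2q\sum_v\rho(v)$. In the notation above, every $v\in P$ has $2\rho(v)\le\rho(a)+\rho(b)+d(P)$. Hence $\frac2q\sum_v\rho(v)\le2I+D\le2C(R^*)$. $\square$

#### 3.1.2 Tightness of the Bound

Let $q\ge2$ and $0<\varepsilon<1$. Take two sets of $2q$ nodes, and let each group contain one node of each set.

- The first set consists of two clusters of $q$ nodes. Within a cluster $d=0$ and $r=2$. Between the clusters $d=r=1$.
- Within the second set $d=r=(3-2/q-\varepsilon)/q$.
- Between the sets $d=r=M$, where $M\ge10$.

Conditions (1) hold, and serving the two clusters costs 2. Under $\hat d$, a tour in the first set costs at least $2+(2q-2)\cdot 2/q=6-4/q$. A tour meeting both sets costs at least 20, and a tour in the second set costs $6-4/q-2\varepsilon$. With $\alpha=1$ the heuristic therefore chooses the second set, and its ratio is at least $3-2/q-\varepsilon$.

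If instead the second set has $d=0$ and $r=M$, the heuristic of [18] pays $2M$. With groups, its ratio is thus unbounded even for fixed $n$ and $q$.

### 3.2 The Generalized Partial-load Case

We let the GTSP choose the load sizes. The *layered network* has nodes $(v,h)$ for $v\in X$ and $0\le h\le q$. Its groups are the sets $G_k\times\{1,\dots,q\}$ and one additional group $X\times\{0\}$. For distinct nodes put

$$\tilde d\big((u,g),(v,h)\big)=d_{uv}+\psi+\Big(\frac{\rho_g(u)}g+\frac{\rho_h(v)}h\Big),\qquad
\psi=\begin{cases}|\rho_h(u)-\rho_h(v)|&g=h,\\ \rho_g(u)+\rho_h(v)&g\ne h,\end{cases}$$

where $\rho_0$ and $\rho_0/0$ are read as 0. The term $\psi$ is the distance in a star with one ray per layer. Each of the three terms satisfies the triangle inequality, so $\tilde d$ is a metric.

#### Description of the Heuristic

1. Compute an $\alpha$-approximate GTSP tour $\tilde T$ in the layered network.
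2. Delete its node in layer 0 and forget the layers, obtaining a tour $T$.
3. Cut $T$ optimally.

#### 3.2.1 Approximation Ratio

**Theorem A.2** The layered network has a tour of length at most $5C(R^*)$.

**Proof:** Place every segment $P$ of $R^*$ in layer $|P|$. Before the first node $a$ of one segment insert $(a,0)$. The first terms of $\tilde d$ sum to $d(T^*)\le C(R^*)$.

A segment $P$ from $a$ to $b$ with $h$ nodes accounts for at most $d(P)+\rho_h(a)+\rho_h(b)$ of the terms $\psi$. This is at most $2C(P)$, since $\rho_h(a)\le r(P)$ and $\rho_h(b)\le C(P)$. By (3), it accounts for $\frac2h\sum_{v\in P}\rho_h(v)\le2C(P)$ of the third terms. $\square$

**Theorem B.2** $\ C(R^H)\le\tilde d(\tilde T)$.

**Proof:** A *run* is a maximal stretch of $\tilde T$ within one layer $h\ge1$. Because of the node in layer 0, every run is bounded by two changes of layer.

Orient the tour at random. In each run start a segment at the first node, and also at every $h$-th node from a uniformly random offset. A run with ends $a,b$ contributes to the last term of (4) an expected amount of at most

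$$\rho_h(a)+\rho_h(b)+\frac2h\sum_{v\text{ in the run}}\rho_h(v).$$

The terms $\psi$ at the layer changes pay for the first two summands, and the third terms of $\tilde d$ pay for the last. The first terms pay for $d(T)$. The optimal cutting costs no more than this expectation. $\square$

**Theorem C.2** The heuristic has ratio at most $5\alpha$.

This follows from Theorems A.2 and B.2. The group Steiner tree problem on $N$ nodes and $K$ groups has a randomized $O(\log^2N\log K)$-approximation [7, 9]. Doubling and shortcutting the tree gives a tour, so both cases considered so far have randomized polynomial-time ratio $O(\log^2n\log K)$.

Conversely, setting $r^h=d$ gives the metric GTSP. The hardness of group Steiner tree [12] therefore excludes ratio $\log^{2-\varepsilon}K$ for every fixed $\varepsilon>0$, unless NP has quasi-polynomial Las Vegas algorithms.

#### 3.2.2 Why the Tour Must Depend on the Loads

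Let $q=k^2$ with $k\geq 2$, and let all groups be singletons. Take a star with center $0$ and $k$ leaves at distance 1 from it. Place $k$ customers at each leaf and $kq$ at the center. Let $r^1_{ij}=d_{i0}+d_{0j}$, and let $r^h_{ij}=r^1_{ij}+k$ for $h\ge2$.

Serving all leaf customers in one segment and the others singly costs $3k$. However, one optimal tour for $d$ alternates between a leaf and $q$ central customers. No segment of this tour meets two leaves. Each leaf then costs at least $k$, either for one load of size at least two or for $k$ single loads. Every cutting of this tour therefore has ratio at least $\sqrt q/3$.

### 3.3 The Partial-load Case with Small Groups

A *station* is a triple $B=(c,h,p)$ with center $c\in X$, capacity $1\le h\le q$ and price $p$. The allowed prices are obtained by rounding the numbers $\rho_g(u)+d_{uv}$ up to integer powers of two, with 0 left unchanged. There are polynomially many stations. We write $c_B$ and $p_B$ for the center and price, and define

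$$\varphi_B(v)=\rho_h(c)+d_{cv},\qquad \lambda_B=p/h.$$

We call $\lambda_B$ the *rate* of $B$, and write $v\in B$ if $\varphi_B(v)\le p$.

Let $V\subseteq X$ be the set of nodes to be visited. A vector $y\ge0$ on $V$ is *admissible* if every station satisfies

$$\sum_{v\in B\cap V}(y_v-\lambda_B)^+\le p_B.\tag{5}$$

We write $y(W)=\sum_{v\in W}y_v$.

#### Description of the Heuristic

The input is a nonempty set $V$ and a cyclic order $T$ of it. Nodes with $\rho_1(v)=0$ receive $y_v=0$. Let $V^+$ be the set of the other nodes. Stations of price 0 contain no node of $V^+$ and are ignored.

1. Raise all $y_v$, $v\in V^+$, from 0 at unit speed. A station is *tight* once (5) holds with equality. Freeze $y_v$ as soon as $v$ lies in a tight station, and continue until all are frozen.
2. Say that $v\in B\cap V$ *contributes* to $B$ if $y_v>\lambda_B$. Scan the tight stations by nonincreasing price, and open each one that shares no contributor with a station already open. Let $\mathcal O$ be the set of open stations and $p(\mathcal O)$ their total price.
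3. Give the open stations distinct ranks in order of nondecreasing rate. For each price $p$ draw $\xi_p$ independently and uniformly from $[3p,4p]$. Assign $v\in V^+$ to the open station $B(v)$ of lowest rank among those with $\varphi_B(v)\le\xi_{p_B}$. Let $S_p=\{v:p_{B(v)}=p\}$.
4. For each $p$, compute a minimum spanning forest $F_p$ of the graph on $S_p$ formed by the edges of length at most $2p$. Let $k_p$ be its number of trees.
5. Shortcut $T$ to the nodes of $V\setminus V^+$ and one root of each tree. Replace each root by a depth-first order of its tree, and cut the resulting tour optimally.

The random choice in Step 3 is removed in the proof of Theorem B.3.

#### 3.3.1 Approximation Ratio

**Theorem A.3** For singleton groups, every admissible $y$ on $X$ has $y(X)\le4C(R^*)$.

**Proof:** By (3), each segment $P$ of $R^*$ lies in a station $B_P$ centered at its first node, with capacity $|P|$ and price $p\le2C(P)$. By (5), $y(P)\le|P|\lambda_{B_P}+p=2p\le4C(P)$. $\square$

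The upper bound takes five lemmas. The vector produced by Step 1 is admissible, because all nodes of a station are frozen once it is tight.

**Lemma 1** We have $p(\mathcal O)\le y(V)$. Step 3 is well defined, and $\lambda_{B(v)}\le y_v$ for every $v\in V^+$.

**Proof:** The price of a tight station is at most the sum of $y$ over its contributors. Open stations have disjoint sets of contributors, which proves the first claim.

Let $v$ be frozen by a station $B$ that became tight at time $t_B=y_v$. All nodes $u$ of $B\cap V$ have $y_u\le t_B$. Some open station $B'$, possibly $B$ itself, has $p_{B'}\ge p_B$ and shares a contributor $u$ with $B$. Then

$$\lambda_{B'}<y_u\le y_v,\qquad \varphi_{B'}(v)\le\varphi_{B'}(u)+d_{uv}\le p_{B'}+2p_B\le3p_{B'}.$$

Thus $B'$ is available to $v$ in Step 3, and $\lambda_{B(v)}\le\lambda_{B'}$. $\square$

Put $\Phi=\sum_p\big(d(F_p)+2p\,k_p\big)$.

**Lemma 2** $\ C(R^H)\le d(T)+10\Phi+16\,y(V)$.

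**Proof:** The tour of Step 5 has length at most $d(T)+2\sum_pd(F_p)$. We exhibit a cutting of it and apply (4). The nodes outside $V^+$ form single segments at no extra cost.

The depth-first order of a tree $Z$ of $F_p$ has length at most $2d(Z)$. Divide it into at most $1+d(Z)/(2p)$ consecutive pieces of length at most $4p$. For a piece $W$, let $B=(c,h,p)$ have the smallest rate among the stations $B(v)$, $v\in W$. Some node of $W$ has $\varphi_B\le4p$, so every $v\in W$ has $\rho_h(v)\le\varphi_B(v)\le8p$.

Cut $W$ into $\lceil|W|/h\rceil$ segments of at most $h$ nodes. By Lemma 1, their extra cost in (4) is at most

$$16p+16|W|\lambda_B\le16p+16\,y(W).$$

Summing gives $C(R^H)\le d(T)+\sum_p\big(10d(F_p)+16p\,k_p\big)+16y(V)$. $\square$

It remains to bound $\Phi$. The difficulty is that forests of many different prices can run through the same region. Let $\kappa_p(\theta)$ be the number of components of the graph on $S_p$ formed by the edges of length at most $\theta$.

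**Lemma 3** $\ \Phi=4\sum_p\int_0^{p/2}\kappa_p(4t)\,dt$.

**Proof:** By Kruskal's algorithm, $\kappa_p(\theta)=k_p+|\{e\in F_p:d_e>\theta\}|$ for $0\le\theta\le2p$. Integrate over $\theta$ and substitute $\theta=4t$. $\square$

We next show that few of the sets $S_p$ with large $p$ come near a given point. Fix $c\in X$ and a power of two $\sigma$. For each price $p\ge\sigma$, define two ranks among the open stations of price $p$:

- $\ell^-_p$ is the lowest rank of one with $\varphi_B(c)\le\xi_p+16\sigma$;
- $\ell^+_p$ is the lowest rank of one with $\varphi_B(c)\le\xi_p-16\sigma$.

Let $\mu_p=\min\{\ell^+_{p'}:p'\ge\sigma,\ p'\ne p\}$. Empty minima are $\infty$. Call $p$ *competitive* if $\ell^-_p<\mu_p$, and let $N(c,\sigma)$ be the number of competitive prices.

**Lemma 4** Every price $p\ge\sigma$ with $d(c,S_p)\le16\sigma$ is competitive. Moreover, $\mathbb E\,N(c,\sigma)\le8$.

**Proof:** Let $v\in S_p$ satisfy $d_{cv}\le16\sigma$. Then $|\varphi_B(v)-\varphi_B(c)|\le16\sigma$ for every $B$. Hence the rank of $B(v)$ is at least $\ell^-_p$. A station attaining $\ell^+_{p'}$ is available to $v$, so the rank of $B(v)$ is less than $\mu_p$. This proves the first claim.

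At most one price has $\ell^+_p<\mu_p$. Every other competitive price satisfies $\ell^-_p<\mu_p\le\ell^+_p$. Condition on all variables except $\xi_p$, which fixes $\mu_p$. Let $f$ be the minimum of $\varphi_B(c)$ over the open stations of price $p$ and rank less than $\mu_p$. The two inequalities say that $\xi_p-16\sigma<f\le\xi_p+16\sigma$, an event of probability at most $\min\{1,32\sigma/p\}$. Therefore

$$\mathbb E\,N(c,\sigma)\le1+\sum_{j\ge0}\min\{1,32/2^j\}=8.\qquad\square$$

**Lemma 5** $\ \mathbb E\,\Phi\le36\,d(T)+642\,p(\mathcal O)$.

**Proof:** Orient $T$. We charge components to two kinds of *items*, each item $o$ having a center $c_o$ and a weight $w_o$.

- Every node of $V$ is an item. It is its own center, and its weight is the length of the edge of $T$ leaving it.
- Every open station is an item, with its own center and with its price as weight.

The *parent* of $o$ is a cheapest open station $B$ with $p_B>w_o$ and $d(c_o,c_B)\le5p_B$, with ties broken in a fixed way. Let $\sigma_o$ be its price and let $N_o=N(c_o,\sigma_o)$. If there is no parent, put $\sigma_o=\infty$ and $N_o=0$. Parents do not depend on the random choices.

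*Choosing an item for each component.* Fix $p$ and $0<t\le p/2$ with $\kappa_p(4t)\ge2$, and let $U$ be one of these components. The nodes of $V$ within distance $t$ of $U$ form a nonempty proper subset of $V$, so $T$ leaves this subset at some node $v$. Then

$$d(v,U)\le t<d(v,U)+w_v.\tag{6}$$

Starting from the item $v$, pass to the parent for as long as the parent's price is at most $t/10$. Every station $o$ reached in this way satisfies

$$|d(c_o,U)-t|\le10\,w_o.\tag{7}$$

Indeed, passing to a station of price $p'$ moves the center by at most $5p'$. Before that move, the deviation from $t$ was at most $w_v<p'$ if the previous item was the node $v$. If it was a station, its price was at most $p'/2$, and the deviation was at most $5p'$ by induction.

Let $o$ be the last item, and say that $(p,t)$ *charges* $o$. We have $t<10\sigma_o$. If $o$ is a station, we also have $w_o\le\min\{t/10,\sigma_o/2\}$. In both cases (6) and (7) give

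$$d(c_o,U)\le\min\{2t,\,15\sigma_o\}.\tag{8}$$

Different components are more than $4t$ apart. By (8), they charge different items, and $d(c_o,U)=d(c_o,S_p)$. So for all $0<t\le p/2$, the number $\kappa_p(4t)$ is at most one plus the number of items charged by $(p,t)$.

*The charge from one price.* Fix $o$ and $p$. The distance $d(c_o,S_p)$ does not depend on $t$. By (6) and (7), the values of $t$ for which $(p,t)$ charges $o$ lie in an interval of length $w_o$ if $o$ is a node, and of length $20w_o$ if $o$ is a station.

*The number of prices.* Suppose that $(p,t)$ charges $o$.

If $p\le w_o$, then $o$ is a node, since a charged station has $w_o\le t/10<p$. The ranges $(0,p/2]$ of all such prices have total length at most $w_o$.

If $p>w_o$, choose $u\in S_p$ nearest to $c_o$. By (8), $d(c_o,c_{B(u)})\le2t+4p\le5p$. Thus $B(u)$ is a candidate for the parent of $o$, and $\sigma_o\le p$. By (8) and Lemma 4, $p$ is competitive for $(c_o,\sigma_o)$. At most $N_o$ prices of this kind charge $o$.

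Finally, the additive one contributes $p/2$ for each nonempty $S_p$, and hence at most $p(\mathcal O)/2$ in total. Lemma 3 gives

$$\Phi\le4\Big(\tfrac12p(\mathcal O)+d(T)+\sum_{v\in V}w_vN_v+20\sum_{B\in\mathcal O}p_BN_B\Big).\tag{9}$$

Take expectations, using Lemma 4 and $\sum_vw_v=d(T)$. $\square$

**Theorem B.3** Given a nonempty $V\subseteq X$ and a cyclic order $T$ of $V$, one can find in deterministic polynomial time an admissible $y$ and a solution $R^H$ on the nodes of $V$ with

$$C(R^H)\le361\,d(T)+6436\,y(V).$$

**Proof:** Lemmas 1, 2 and 5 give this bound in expectation. To remove the randomness, we apply the method of conditional expectations to the right side of (9).

For each item, $\ell_p^-$ and $\ell_p^+$ are step functions of $\xi_p$ alone, with polynomially many breakpoints. The probability that $p$ is competitive is

$$\sum_{j=1}^{|\mathcal O|}\Pr[\ell^-_p=j]\prod_{p'\ge\sigma_o,\ p'\ne p}\Pr[\ell^+_{p'}>j],$$

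also when some of the variables have been fixed. We can therefore fix the $\xi_p$ one at a time without increasing the conditional expectation, trying one value in each interval between breakpoints. $\square$

**Theorem C.3** For singleton groups, the partial-load case has a deterministic polynomial-time algorithm with ratio less than $27000$.

**Proof:** Take $V=X$ and let $T$ be Christofides' tour. By Theorems A.3 and B.3, the ratio is at most $361\cdot\frac32+6436\cdot4<27000$. $\square$

#### 3.3.2 Groups of Bounded Size

We use the Steiner forest algorithm of [10] in the following form. Write $\delta(U)$ for the set of edges leaving $U$. Given required pairs of nodes, the algorithm starts from singleton components, which only merge. It raises at unit speed a variable $\pi_U$ for every current component $U$ that separates a required pair, and maintains $\sum_{U:e\in\delta(U)}\pi_U\le d_e$ for all edges. In polynomial time it returns a forest of length at most $2\sum_U\pi_U$ that joins all required pairs.

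Take variables $x_e\ge0$ for the edges, $\omega_B\ge0$ for the stations, and $0\le z_{vB}\le\omega_B$ for $v\in B$. Let $z_v=\sum_Bz_{vB}$ and

$$L=\sum_ed_ex_e+\sum_Bp_B\omega_B+\sum_{v,B}\lambda_Bz_{vB}.$$

For every $y\ge0$,

$$z_{vB}\,y_v\le\lambda_Bz_{vB}+\omega_B(y_v-\lambda_B)^+.\tag{10}$$

**Theorem D.3** If groups have at most $m$ nodes, the partial-load case has a deterministic polynomial-time $O(m)$-approximation.

**Proof:** By trying all nodes, we may assume that we know a node $v_0$ of $R^*$. Minimize $L$ subject to $\sum_{v\in G_k}z_v=1$ for every group, and $x(\delta(U))\ge z_v$ whenever $v\in U\subseteq X\setminus\{v_0\}$. These constraints are separated by minimum cuts. The tour $T^*$ and the stations $B_P$ from the proof of Theorem A.3 show that $L\le5C(R^*)$.

Form $V$ by choosing from each group a node with $z_v\ge1/m$. Run the forest algorithm on the pairs $(v,v_0)$, $v\in V$. Every set with $\pi_U>0$ has $x(\delta(U))\ge1/m$, so $\sum_U\pi_U\le mL$. Doubling and shortcutting gives a tour of length at most $4mL$. Summing (10) over $v\in V$ and all $B$, and using (5), gives $y(V)\le mL$ for every admissible $y$. Now apply Theorem B.3. $\square$

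### 3.4 The Generalized Partial-load Case with Waiting Cost

Since $C\le C^w\le\Delta C$, the partial-load optimum is a lower bound, and ignoring the waiting costs loses at most a factor $\Delta$. We can lose less by making every segment end near its start.

#### Description of the Heuristic

1. Compute a partial-load solution $R$.
2. Split each segment with at most $\sqrt\Delta$ nodes into single nodes.
3. Close each other segment into a cycle and delete a shortest edge of the cycle. Call the resulting solution $R'$.
4. Return the better of $R$ and $R'$.

**Theorem B.4** $\ C^w(R')\le(2+2\sqrt\Delta)\,C(R)$.

**Proof:** Let $P$ be a segment of $R$ with $h$ nodes. If $P$ is split, there is no waiting cost, because $s_{vv}=0$. By (2) and (3), each of the $h-1$ new reloads adds at most $2C(P)$. The total is at most $(2h-1)C(P)\le2\sqrt\Delta\,C(P)$.

Otherwise the cycle has length at most $2d(P)$, and the new ends are within distance $2d(P)/h$ of each other. Since $h>\sqrt\Delta$, both the new direct length and the waiting cost are at most $2\sqrt\Delta\,d(P)$. Each end moves by at most $d(P)$. By (1), this adds at most $2d(P)$ to the adjacent indirect costs, which we charge to $P$. The total is at most $r(P)+(2+2\sqrt\Delta)d(P)$. $\square$

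Together with $C\le C^w\le\Delta C$, this proves the following.

**Theorem C.4** With waiting costs, the ratios of Theorems C.2, C.3 and D.3 hold after multiplication by $\Gamma=\min\{\Delta,2+2\sqrt\Delta\}$.

### 3.5 Results for Standard VRP with Mixed Fleets

Consider a set $X$ of unit-demand customers and any number of depots in a metric space. Vehicle type $j$ has a depot $f_j$, an integer capacity $Q_j\ge1$ and a fixed cost $\gamma_j\ge0$ per route. Every type is available in unlimited numbers, and every route returns to its own depot. The objective is total length plus total fixed cost.

The routes need not be connected to one another, so a tour through all customers is no longer a lower bound.

**Theorem C.5** This problem has a deterministic polynomial-time algorithm whose ratio is an absolute constant.

**Proof:** Let $q=\min\{|X|,\max_jQ_j\}$. For all $u,v\in X$, including $u=v$, put

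$$r^h_{uv}=\min\{d(u,f_j)+\gamma_j+d(f_j,v):Q_j\ge h\}.$$

These costs satisfy (1). A segment $P$ with first node $a$ can be served by a route of cost at most $2\rho_{|P|}(a)+2d(P)\le2C(P)$.

Minimize $L$ subject to $z_v=1$ for all $v$ and

$$x(\delta(U))\ge\sum_{B:\,c_B\notin U}z_{vB}\qquad(v\in U\subseteq X).\tag{11}$$

For each $v$, separation is a minimum cut problem with a sink joined to the centers. The customers of an optimal route lie in a station centered at its first customer, whose capacity is their number and whose price is at most twice the route's cost. These stations and the paths through the customers give $L\le5\,\mathrm{OPT}$.

Let $\tau_v$ be a median of $p_B$ under the weights $z_{vB}$. Run the forest algorithm on all pairs with $d_{uv}\le2\min\{\tau_u,\tau_v\}$.

Suppose that $\pi_U$ grows at time $t$. Then $U$ separates a required pair $u,v$, say with $v\in U$. The two nodes have been in different growing components since time 0, so $2t\le d_{uv}\le2\tau_v$. By (11),

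$$x(\delta(U))+\sum_{B:\,c_B\in U,\ p_B\ge t}\omega_B\ \ge\sum_{B:\,p_B\ge t}z_{vB}\ \ge\ \frac12.$$

Sum over the growing components, which are disjoint, and integrate over $t$. This gives $\sum_U\pi_U\le2L$. The components of the forest, including isolated customers, therefore have tours of total length at most $8L$.

Apply Theorem B.3 to each component, and let $y$ combine the resulting vectors. For a station $B$, any two customers $u,v\in B$ with $\tau_u,\tau_v\ge p_B$ are within distance $2p_B$, so they form a required pair. All such customers thus lie in one component, where (5) holds. By (10),

$$\tfrac12\,y(X)\le\sum_v\ \sum_{B:\,p_B\le\tau_v}z_{vB}\,y_v\le L.$$

The routes cost at most $2(361\cdot8L+6436\cdot2L)<160000\,\mathrm{OPT}$. $\square$

## 4 Conclusions

Once the tour reflects the reloading costs, the full-load and partial-load problems of [18] lose only factors 3 and 5 relative to the metric GTSP. For singleton groups both have constant ratios in polynomial time. Waiting costs multiply the partial-load ratios by $O(\sqrt\Delta)$.

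The constants in Theorems C.3 and C.5 are large, and the bounds of [18] can be smaller when $n/q$ is small. Natural next steps are to reduce these constants and to decide whether the factor 5 and the dependence on $\Delta$ are necessary.
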